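# Beyond Finitely Many Replicas: The Full Stability Spectrum of Mini-Batch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-dimensional behavior of the Jacobian cocycle of multi-pass mini-batch SGD in fixed-rank multi-index models, in all $dk$ tangent directions at once. Earlier work treats a fixed number $q$ of tangent replicas, for Gaussian design and an affine regularizer gradient. We allow sub-Gaussian designs, nonquadratic regularizers and discontinuous labels. We first prove a tangent dynamical mean-field theory (DMFT) with memory, which corrects the earlier kernel equations and removes their nondegeneracy hypothesis. Our main result is that the whole singular-value distribution of the cocycle has a deterministic limit, uniformly on finite horizons. It gives a single variational formula for the $q$-volume growth of a random frame, valid uniformly from $q=1$ to $q=dk$ at non-resonant step sizes. At every step size, the mean of the limiting finite-time Lyapunov spectrum obeys an explicit sum rule. This rule separates SGD from its Brownian surrogate even for least squares.

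## 1. Introduction

A perturbation of the initialization of mini-batch SGD reaches step $m$ through the matrix

$$\Phi_m=\big(I-\eta_{m-1}\nabla^2\widehat L_{B_{m-1}}(\Theta_{m-1})\big)\cdots\big(I-\eta_0\nabla^2\widehat L_{B_0}(\Theta_0)\big).\tag{1}$$

In a rank-$k$ multi-index model this matrix acts on $N=dk$ dimensions. Its singular values record how many directions training amplifies or damps, and by how much. The high-dimensional limit of the iterates is known for multi-pass SGD (Fan & Wang, 2026) and for its Brownian surrogate, stochastic gradient flow or SGF (Nishiyama & Imaizumi, 2026). Lyapunov stability has been analyzed at fixed minima (Chemnitz & Engel, 2025), and so has the bulk spectrum of a single Hessian along gradient descent (Montanari & Wang, 2026).

The closest work is *Beyond the Hessian Edge* (Anonymous, 2026), cited below as BHE. Its main theorem asserts a deterministic limit for the overlaps of a fixed number $q$ of tangent vectors, for Gaussian design and an affine regularizer gradient. It deduces a $q$-volume law under an additional nondegeneracy hypothesis. However, finitely many random vectors detect only the mean square of the singular values in their volume growth. Full training-Jacobian spectra have been measured numerically (Belrose & Scherlis, 2024). For random recurrent networks, Clark (2026) and Wang & Dai (2026) derive full Lyapunov spectra by cavity and mean-field arguments checked against simulations. To our knowledge, no limit theorem for the spectrum of (1) is available in this regime.

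This paper proves one. The first result is the fixed-$q$ tangent law, without the Gaussian, affine or nondegeneracy restrictions. Its limit contains memory terms that the kernel equations of BHE omit, and Proposition 4.3 shows that the omission changes the answer. We therefore take definitions from BHE, but no results. The second result is the limit of the entire singular-value distribution, described by a matrix Dyson equation. The third is a volume-growth law in which $q$ may grow with the dimension, up to $q=N$. The fourth is a closed formula for the mean finite-time Lyapunov exponent.

Section 2 introduces the model and the effective system. Section 3 states the general theorems. Section 4 gives the sum rule and explicit cases, and Section 5 outlines the proofs, which occupy the appendices.

## 2. Problem Setting and Stability Spectrum

### 2.1. Kinematic Setup

The *row law* of a matrix is the empirical distribution of its rows. Functions act on matrices row by row, and $W_2$ is the quadratic Wasserstein distance.

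**Assumption 2.1** (High-dimensional regime)**.** The ranks $k,k_\star$ are fixed, and $n/d\to\phi\in(0,\infty)$.

1. The design $X\in\mathbb R^{n\times d}$, with rows $x_i$, has independent centered entries of variance $1/d$. The variables $\sqrt d\,x_{ij}$ are uniformly sub-Gaussian.
2. The initialization $\Theta_0\in\mathbb R^{d\times k}$, the teacher $\Theta_\star\in\mathbb R^{d\times k_\star}$ and the label noise $\boldsymbol\varepsilon\in\mathbb R^n$ are deterministic. The row laws of $(\Theta_0,\Theta_\star)$ and $\boldsymbol\varepsilon$ converge in $W_2$ to the laws of $(\vartheta_0,\vartheta_\star)$ and $\varepsilon$.
3. The Borel map $f(\xi,w,e)\in\mathbb R^k$ is the $\xi$-gradient of a loss that is $C^2$ in $\xi$, and $g$ is the gradient of a $C^2$ row regularizer. For a constant $L$,
$$\|D_1f\|\le L,\qquad \|Dg\|\le L,\qquad \|f(0,w,e)\|\le L(1+\|w\|+|e|).$$
For almost every $(w,e)$ under $\mathcal N(0,\mathbb E\vartheta_\star\vartheta_\star^\top)\otimes\mathrm{Law}(\varepsilon)$, both $f$ and $D_1f$ are jointly continuous at $(\xi,w,e)$ for all $\xi$.
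4. The batches $B_m$ are i.i.d. uniform subsets of $[n]$, independent of $X$, of size $\kappa_n\sim\bar\kappa n^\alpha$, where $\bar\kappa>0$ and $\alpha\in[0,1)$. For a continuous profile $\bar\eta\ge0$, we have $n^{-\alpha}\eta_m-\bar\eta(mn^{\alpha-1})\to0$ uniformly while $mn^{\alpha-1}$ stays bounded.

Only the almost-everywhere continuity in item 3 goes beyond the hypotheses of BHE. It allows logistic labels, and it cannot simply be dropped, since weak convergence of a deterministic noise vector does not control averages of measurable functions.

Write
$$m_t=\lfloor tn^{1-\alpha}\rfloor,\qquad p=\kappa_n/n,\qquad a_m=\eta_m/\kappa_n,\qquad a(t)=\bar\eta(t)/\bar\kappa,$$
and let $\Pi_m$ be the diagonal indicator matrix of $B_m$. The SGD recursion is

$$\Theta_{m+1}=\Theta_m-a_m\big[X^\top\Pi_mf(X\Theta_m,X\Theta_\star,\boldsymbol\varepsilon)+p\,g(\Theta_m)\big].\tag{2}$$

**Definition 2.2** (Cocycle and stability spectrum)**.** Let $D^{(d)}_m=D_1f(X\Theta_m,X\Theta_\star,\boldsymbol\varepsilon)$ and $\Gamma^{(d)}_m=Dg(\Theta_m)$ act on rows. Define the symmetric operator

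$$H_mU=a_m\big[X^\top\Pi_mD^{(d)}_mXU+p\,\Gamma^{(d)}_mU\big],\qquad U\in\mathbb R^{d\times k}\cong\mathbb R^N.\tag{3}$$

The cocycle is $\Phi_m=(I-H_{m-1})\cdots(I-H_0)$. The *stability spectrum* $\nu_t^{(d)}$ is the empirical law of the $N$ singular values $s_i$ of $\Phi_{m_t}$. The numbers $t^{-1}\log s_i$ are the finite-time Lyapunov exponents.

**Definition 2.3** (Replicas and $q$-volume growth, following BHE)**.** Given $U_0^1,\dots,U_0^q\in\mathbb R^{d\times k}$, put $U_m^b=\Phi_mU_0^b$ and

$$\mathbf G_t^{(d)}=\big[d^{-1}\langle U^b_{m_t},U^{b'}_{m_t}\rangle_{\rm F}\big]_{b,b'\le q},\qquad \Lambda^{(d)}_{q,t}=\frac1{2t}\log\frac{\det\mathbf G_t^{(d)}}{\det\mathbf G_0^{(d)}}.\tag{4}$$

We call the step sizes *non-resonant on $[0,t]$* if the matrices $I_k-a(r)D_1f(\xi,w,e)$ have uniformly bounded inverses over $r\le t$ and all $(\xi,w,e)$. This holds, for instance, when $L\sup_{r\le t}a(r)<1$.

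### 2.2. The Effective System

We use two standard probability spaces. On each, the listed ingredients are independent.

- The *coordinate space* carries the limiting initial row $(\vartheta_0,\vartheta_\star,u_0^1,\dots,u_0^q)$, a probe $\omega$ uniform on $\{\pm1\}^k$, and i.i.d. standard Gaussians $(\mathsf b_i)_{i\ge1}$.
- The *sample space* carries $\varepsilon$, a Poisson process $\mathsf P$ of rate $\bar\kappa$, and i.i.d. standard Gaussians $(\mathsf a_i)_{i\ge1}$.

Each space also carries a spare independent Gaussian sequence, used only in Appendix A. Denote their $L^2$ spaces by $\mathcal H_{\rm c}$ and $\mathcal H_{\rm s}$. Let $\mathsf A:\mathcal H_{\rm c}\to\mathcal H_{\rm s}$ be a linear isometry sending an orthonormal basis to $(\mathsf a_i)$. Let $\mathsf B:\mathcal H_{\rm s}\to\mathcal H_{\rm c}$ be one sending an orthonormal basis to $(\mathsf b_i)$. Define

$$\mathsf X=\mathsf A+\phi^{-1/2}\mathsf B^*,\qquad\text{so that}\qquad\phi\mathsf X^*=\sqrt\phi\,\mathsf B+\phi\mathsf A^*.\tag{5}$$

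These bounded operators replace $X$ and $X^\top$. In each, the first term produces the Gaussian field of DMFT and the second produces the Onsager memory.

Let $(\mathcal F_t,\mathcal G_t)$ be the smallest pair of complete $\sigma$-fields with two properties. First, $\varepsilon$, $(\mathsf P_r)_{r\le t}$ and all elements of $\mathsf AL^2(\mathcal G_t)$ are $\mathcal F_t$-measurable. Second, the initial row, $\omega$ and all elements of $\mathsf BL^2(\mathcal F_t)$ are $\mathcal G_t$-measurable.

**Definition 2.4** (Effective tangent system)**.** With operators acting componentwise, set
$$w=\mathsf X\vartheta_\star,\quad \xi_t=\mathsf X\vartheta_t,\quad z_t=\mathsf Xu_t,\quad D_t=D_1f(\xi_t,w,\varepsilon),\quad\Gamma_t=Dg(\vartheta_t).$$
The system is

$$\vartheta_t=\vartheta_0-\phi\mathsf X^*\!\int_0^ta(r)f(\xi_r,w,\varepsilon)\,d\mathsf P_r-\int_0^t\bar\eta(r)g(\vartheta_r)\,dr,\tag{6}$$

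$$u_t=u_0-\phi\mathsf X^*\!\int_0^ta(r)D_rz_r\,d\mathsf P_r-\int_0^t\bar\eta(r)\Gamma_ru_r\,dr.\tag{7}$$

The stochastic integrals are $L^2$ limits of left-endpoint sums. We write $u_t^b,z_t^b$ for the solution started from $u_0^b$.

## 3. Main Results

Assumption 2.1 is in force throughout. None of the limits below depends on the distribution of the design entries.

For fixed $q$, collect the arrays into $\mathbf W_m=(U_m^1,\dots,U_m^q,\Theta_m,\Theta_\star)$ and their effective versions into $\mathbf w_t=(u_t^1,\dots,u_t^q,\vartheta_t,\vartheta_\star)$. The replica–replica, replica–iterate and replica–teacher kernels of BHE are blocks of $d^{-1}\mathbf W_{m_t}^\top\mathbf W_{m_r}$.

**Theorem 3.1** (Universal tangent DMFT with memory)**.** *Fix $q$ and $T$. Let the $U_0^b$ be deterministic, and let the row law of $\mathbf W_0$ converge in $W_2$ to the law of $\mathbf w_0$.*

1. *Equations (6)–(7) have a unique $L^2$-continuous, $(\mathcal G_t)$-adapted solution.*
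2. *Jointly over finitely many times, the row laws of $\mathbf W_{m_t}$ and of $(X\mathbf W_{m_t},\boldsymbol\varepsilon)$ converge in $W_2$, in probability, to the laws of $\mathbf w_t$ and $(\mathsf X\mathbf w_t,\varepsilon)$. Moreover,*
$$\mathbb E\sup_{t,r\le T}\big\|d^{-1}\mathbf W_{m_t}^\top\mathbf W_{m_r}-\mathbb E\,\mathbf w_t\mathbf w_r^\top\big\|_{\rm F}\to0.\tag{8}$$
3. *With $c_0=L\big(1+(1+\sqrt\phi)^2\big)$, the matrix $\mathbf G_t=[\mathbb E\langle u_t^b,u_t^{b'}\rangle]_{b,b'}$ satisfies*
$$\mathbf G_t\succeq\exp\Big(-2c_0\int_0^t\bar\eta\Big)\mathbf G_0.\tag{9}$$
*Hence, if $\mathbf G_0\succ0$, then $\Lambda^{(d)}_{q,t}\to\frac1{2t}\log\det(\mathbf G_t\mathbf G_0^{-1})$ in probability, uniformly on every interval $[\tau,T]$ with $\tau>0$.*

To describe the spectrum, fix a mesh $\delta>0$ and let $\chi_l=\mathbf 1\{\mathsf P_{(l+1)\delta}>\mathsf P_{l\delta}\}$. Starting from $\hat\vartheta_0=\vartheta_0$, define

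$$\hat\vartheta_{l+1}=\hat\vartheta_l-a(l\delta)\big[\phi\mathsf X^*\chi_lf(\mathsf X\hat\vartheta_l,w,\varepsilon)+\bar\kappa\delta\,g(\hat\vartheta_l)\big].\tag{10}$$

Let $\hat D_l=D_1f(\mathsf X\hat\vartheta_l,w,\varepsilon)$ and $\hat\Gamma_l=Dg(\hat\vartheta_l)$, and put $\mathsf D_l=a(l\delta)\chi_l\hat D_l$ and $\mathsf C_l=\bar\eta(l\delta)\delta\hat\Gamma_l$.

For integers $l\ge0$ and $j\ge1$, let $(l_0,\dots,l_{2lj-1})$ be the word $(0,\dots,l-1,l-1,\dots,0)$ repeated $j$ times. With blocks indexed by $0,\dots,2lj$, set $\mathbf D=\mathrm{diag}(\mathsf D_{l_0},\dots,\mathsf D_{l_{2lj-1}},0)$, and define $\mathbf C$ likewise. Let $\mathbf S$ have $I_k$ on its first block subdiagonal and zeros elsewhere. The Dyson equation

$$\mathbf R=\mathbb E\big[(I-\mathbf S(I-\mathbf C-\phi\boldsymbol\Sigma))^{-1}\big],\qquad\boldsymbol\Sigma=\mathbb E\big[(I+\mathbf D\mathbf R\mathbf S)^{-1}\mathbf D\big]\tag{11}$$

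has exactly one block lower-triangular solution. Indeed, row $i$ of $\mathbf R$ uses only rows $<i$ of $\boldsymbol\Sigma$, and row $i$ of $\boldsymbol\Sigma$ uses only rows $\le i$ of $\mathbf R$.

**Theorem 3.2** (Deterministic law for the full stability spectrum)**.** *There are deterministic probability measures $\nu_t$ on $[0,\infty)$ such that, for every $T$,*

$$\sup_{t\le T}W_2\big(\nu_t^{(d)},\nu_t\big)\xrightarrow{\ \mathbb P\ }0.\tag{12}$$

*They are determined as follows. For each $\delta$ and $l$, there is a unique compactly supported law $\nu_l^\delta$ on $[0,\infty)$ with*
$$\int s^{2j}\,\nu_l^\delta(ds)=k^{-1}\operatorname{Tr}\mathbf R_{2lj,0}\qquad(j\ge1),$$
*and $\sup_{t\le T}W_2(\nu^\delta_{\lfloor t/\delta\rfloor},\nu_t)\to0$ as $\delta\to0$. Also, $\int s^2\,d\nu_t=k^{-1}\mathbb E\|u_t\|^2>0$, where $u$ solves (7) with $u_0=\omega$.*

No convexity or small-step condition is imposed. The next theorem converts this law into volume growth in every dimension. Put $\rho_t=1-\nu_t(\{0\})>0$ and $\mathrm{Ent}(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. For $0<\rho<1$, define

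$$\mathcal V_t(\rho)=\frac1{2t\rho}\Big[\inf_{z>0}\Big\{\int\log(1+zs^2)\,\nu_t(ds)-\rho\log z\Big\}-\mathrm{Ent}(\rho)\Big].\tag{13}$$

At the endpoints, set $\mathcal V_t(0)=\frac1{2t}\log\int s^2d\nu_t$ and $\mathcal V_t(1)=\frac1t\int\log s\,d\nu_t$.

**Theorem 3.3** (Volume growth in every dimension)**.** *Fix $t>0$. Let $U_0^1,\dots,U_0^N$ have i.i.d. standard Gaussian entries, independent of the design and the batches, and form $\Lambda^{(d)}_{q,t}$ from the first $q$ of them.*

1. *The function $\mathcal V_t$ is continuous and nonincreasing on $[0,\rho_t)$. For every $\bar\rho\in(0,\rho_t)$,*
$$\max_{1\le q\le\bar\rho N}\Big|\frac1q\Lambda^{(d)}_{q,t}-\mathcal V_t\Big(\frac qN\Big)\Big|\xrightarrow{\ \mathbb P\ }0.\tag{14}$$
2. *If $\rho_t<\bar\rho\le1$, then $\max_{q\ge\bar\rho N}q^{-1}\Lambda^{(d)}_{q,t}\to-\infty$ in probability.*
3. *If the step sizes are non-resonant on $[0,t]$, then $\rho_t=1$ and (14) holds with the maximum over all $1\le q\le N$.*

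For random frames, a fixed-$q$ theory gives only the endpoint $\rho=0$ of this curve.

## 4. Sum Rule, Jump–Diffusion Separation and Explicit Specializations

The other endpoint has a closed form involving only one-time marginals of the iterate process.

**Theorem 4.1** (Sum rule for the Lyapunov spectrum)**.** *For every $t$ and every step-size profile,*

$$\int\log s\,\nu_t(ds)=\frac1k\int_0^t\Big[\phi\bar\kappa\,\mathbb E\log\big|\det(I_k-a(r)D_r)\big|-\bar\eta(r)\,\mathbb E\operatorname{Tr}\Gamma_r\Big]dr\tag{15}$$

*as an identity in $[-\infty,\infty)$, and*

$$\nu_t(\{0\})\le\frac{\phi\bar\kappa}k\int_0^t\mathbb E\dim\ker\big(I_k-a(r)D_r\big)\,dr.\tag{16}$$

*If the step sizes are non-resonant on $[0,t]$, then $\int s^{-2}d\nu_t<\infty$, and $N^{-1}\log|\det\Phi_{m_t}|$ converges in probability to (15).*

By (16), $\rho_t=1$ unless $I_k-a(r)D_r$ is exactly singular with positive probability for a set of times of positive measure. Jensen's inequality gives $\mathcal V_t(0)\ge\mathcal V_t(1)$. A positive value of (15) therefore certifies that a random perturbation grows.

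**Corollary 4.2** (Explicit models)**.** *Let $k=1$ and $g(\theta)=\lambda\theta$, and let $\bar\eta=a\bar\kappa$ be constant.*

1. *Take the logistic loss and logistic labels generated from uniform noise. If $a<4$, then (14) holds over all $q\le d$, and*
$$\mathcal V_t(1)=\frac{\phi\bar\kappa}t\int_0^t\mathbb E\log\Big(1-\frac a{4\cosh^2(\xi_r/2)}\Big)dr-\lambda\bar\eta.$$
2. *Take least squares, $f=\xi-w-e$, with $a\ne1$. Let $\Phi_t^{\rm SGF}$ be the Jacobian of SGF. In probability,*
$$\frac{\log|\det\Phi_{m_t}|}{dt}\to\phi\bar\kappa\log|1-a|-\lambda\bar\eta,\qquad\frac{\log\det\Phi^{\rm SGF}_t}{dt}\to-\phi\bar\kappa\Big(a+\frac{a^2}2\Big)-\lambda\bar\eta.\tag{17}$$

For least squares, SGD and its diffusion approximations have the same limiting quadratic observables (Paquette et al., 2022; Fan & Wang, 2026). The limits in (17) nevertheless differ by $\phi\bar\kappa\sum_{j\ge3}a^j/j$ when $0<a<1$. When $\lambda=0$ and $a>2$, SGD expands total volume while SGF contracts it.

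**Proposition 4.3** (The memory term is necessary)**.** *Take Gaussian design, $k=k_\star=\kappa_n=1$, $\eta_m=\eta>0$, $g=0$ and $f=\tanh\xi$. Let $\Theta_0=0$ and $U_0=\Theta_\star=(1,\dots,1)^\top$. For $t>0$, the limiting replica–teacher overlap is*
$$M_t=\int e^{-\eta tx}\,\mathrm{MP}_\phi(dx)>e^{-\eta\phi t},$$
*where $\mathrm{MP}_\phi$ is the Marchenko–Pastur limit of the spectrum of $X^\top X$.*

This example satisfies the hypotheses of BHE, whose equations (172), (192) and (193) give $M_t=e^{-\eta\phi t}$. So the kernels do converge, by (8), but in general not to the fixed point named in Theorem F.12 of that paper.

## 5. Proof Roadmap and Technical Contributions

The product (1) has a diverging number of dependent factors, each at distance of order one from the identity. Iterate-level theorems do not apply to it directly, because $(\xi,z)\mapsto D_1f(\xi,w,e)z$ need not be Lipschitz.

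Following Celentano et al. (2021) and Fan & Wang (2026), we group steps into blocks and apply state evolution for approximate message passing. Formula (5) packages the Gaussian-plus-correction rule of Yang (2020) as one bounded operator. Chizat et al. (2024) use an operator representation in the same spirit for linear networks. Appendices A–C use (5) to control the finite and the limiting dynamics with the same sampling inequality.

The main step is in Appendix D. Spectral moments require backward passes through the batches, and these are not adapted. We never estimate a backward pass of the true cocycle. One forward pass of a random probe shows that the block cocycle is close to it in normalized Hilbert–Schmidt norm, and backward passes are then needed only for finitely many blocks. Computing Jacobian moments by a probe and state evolution is due to Yang (2020) at fixed depth. The folded word in (11) parallels the contour of Wang & Dai (2026).

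Appendix E reduces volume growth to elementary symmetric means. Their asymptotics go back to Halász & Székely (1976) and underlie the $S$-transform formulas of Kargin (2008) and Arizmendi et al. (2024). Appendix F proves the sum rule at non-real step sizes, where every factor is invertible. It then extends the rule by subharmonicity, as Craig & Simon (1983) did for the Thouless formula. Appendix G treats the examples.

All results concern finite horizons. They do not locate the extreme singular values, and at resonant step sizes we make no claim about $\Lambda^{(d)}_{q,t}$ when $q/N\to\rho_t$.

## Impact Statement

This is a mathematical study of an idealized training model. Its formulas may help in judging when diffusion approximations describe the sensitivity of training. They give no guarantee for models or data outside Assumption 2.1.

## A. Conventions and Imported Background

### A.1. Standing Conventions

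For an array $V$, let $|V|$ be its Frobenius norm divided by the square root of its number of rows. The symbol $\|\cdot\|$ denotes the $L^2$ norm of an effective variable or the norm of an operator.

Fix $T$ and put $M=m_{T+1}$, so that $Mp\le C$. We take $\delta\le1$ and $l\le T/\delta$. Constants $c,C$ do not depend on $n,d,\delta$. The *past* at step $m$ consists of $X$, all initial arrays, and $B_0,\dots,B_{m-1}$.

By Vershynin (2018, Theorem 4.4.5), there is a constant $K$ with

$$\mathbb P(\|X\|>s)\le2e^{-cds^2}\qquad(s\ge K).\tag{18}$$

Let $\mathcal E=\{\|X\|\le K\}$ and $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot\,]$.

Appendix F needs the cocycle $\Phi_m(\zeta)=(I-\zeta H_{m-1})\cdots(I-\zeta H_0)$ for $\zeta\in\mathbb C$, with the iterates unchanged. We therefore multiply the Hessian coefficients in all tangent equations by a fixed $\zeta$, and treat real and imaginary parts as separate columns. Constants are locally uniform in $\zeta$. The main text is the case $\zeta=1$.

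### A.2. Imported State Evolution

**Proposition A.1** (Wang et al., 2024, Theorem 2.21, constant variance profile)**.** *Let $X$ be as in Assumption 2.1. Let $F$ and $F'$ have $n$ and $d$ rows and a fixed number of columns, and be independent of $X$. Suppose their row laws converge almost surely, in every Wasserstein distance, to laws with exponential moments. Let $Y_1$ be a column of $F$. For Lipschitz $C^1$ functions $\psi_j,\psi_j'$, set*
$$\tilde V_j=X^\top Y_j-\sum_{i<j}\beta_{ji}V_i,\qquad V_j=\psi_j'(\tilde V_{1:j},F'),$$
$$\tilde Y_j=XV_j-\sum_{i\le j}\beta'_{ji}Y_i,\qquad Y_{j+1}=\psi_{j+1}(\tilde Y_{1:j},F).$$
*Define scalar variables $v_j,y_j$ by the same functions, applied to the limiting side variables and to centered Gaussian families independent of them, with*
$$\mathbb E\tilde v_i\tilde v_j=\phi\,\mathbb Ey_iy_j,\qquad\mathbb E\tilde y_i\tilde y_j=\mathbb Ev_iv_j.$$
*Take $\beta_{ji}=\phi\,\mathbb E\partial_i\psi_j$ and $\beta'_{ji}=\mathbb E\partial_i\psi'_j$. If these covariance matrices are nonsingular, then the row laws of $(\tilde V_{1:j},F')$ and $(\tilde Y_{1:j},F)$ converge almost surely in $W_2$ to the corresponding scalar laws.*

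The operator-norm hypothesis of the cited theorem follows from (18).

### A.3. Transfer to the Effective Operators

*Window $l$* consists of the steps $m_{l\delta}\le m<m_{(l+1)\delta}$. Let $\mathbf c_l\in\mathbb N^n$ count the visits to each sample in that window, and let $\boldsymbol\chi_l=\min(\mathbf c_l,1)$. Let $\Omega\in\{\pm1\}^{d\times k}$ be an independent array of uniform signs.

The *inputs* are the vectors $\boldsymbol\chi_l$, the columns of $\Omega$, and the columns of $\mathbf W_0$ and $\boldsymbol\varepsilon$ clipped to bounded intervals. A *program* applies finitely many operations to the inputs. An operation is multiplication by $X$ or $X^\top$, or a Lipschitz $C^1$ function applied entrywise to vectors on the same side (coordinate or sample). Running the program on the limiting inputs, with $\mathsf X$ and $\phi\mathsf X^*$, assigns a variable $v'$ to each output $V'$.

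Write $V\rightsquigarrow v$ if, for every $\gamma>0$, some program output satisfies $\|v-v'\|\le\gamma$ and $\mathbb P(|V-V'|>\gamma)\to0$. By $W_2$ convergence, this relation holds for the unclipped data and their limits.

**Lemma A.2** (Transfer)**.** *Let $V^i\rightsquigarrow v^i$ for $i\le r$, all on the same side.*

1. *The row law of $V^{1:r}$ converges in $W_2$, in probability, to the law of $v^{1:r}$.*
2. *We have $XV^1\rightsquigarrow\mathsf Xv^1$ or $X^\top V^1\rightsquigarrow\phi\mathsf X^*v^1$, according to the side.*
3. *If a Borel function $\psi$ has at most linear growth and is almost surely continuous at $v^{1:r}$, then $\psi(V^{1:r})\rightsquigarrow\psi(v^{1:r})$.*

*Proof.* **Step 1: inputs.** The visits to a given sample are i.i.d. Bernoulli($p$) across steps. Its window indicators therefore converge in law to $(\chi_l)_l$. Changing one batch changes the row average of a bounded test function by $O(p)$. Since $Mp^2=O(n^{\alpha-1})$, the bounded-differences inequality and Borel–Cantelli give almost sure convergence of the input row laws. The inputs are bounded, so this holds in every Wasserstein distance. The same is true after adjoining independent sign or Gaussian columns.

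**Step 2: programs.** Insert multiplications of the zero vector so that $X^\top$ and $X$ alternate, beginning with $X^\top0$. Following Berthier et al. (2020), add $\gamma$ times a fresh Gaussian input to each vector just before it is multiplied. In the effective program, use the spare Gaussians for this purpose.

Inductively, each product equals a field $\tilde V_j$ or $\tilde Y_j$ plus a deterministic linear combination of earlier vectors. The perturbed program thus has the form of Proposition A.1. Its covariance matrices are nonsingular because of the fresh summands.

For side variables $\mathsf f$, Gaussian integration by parts gives
$$\mathsf A^*\psi(\mathsf Av_1,\dots,\mathsf Av_j,\mathsf f)=\sum_i\mathbb E[\partial_i\psi]\,v_i,$$
and similarly for $\mathsf B$. By induction and (5), the effective program satisfies
$$\phi\mathsf X^*y_j=\sqrt\phi\,\mathsf By_j+\sum_{i<j}\beta_{ji}v_i,\qquad\mathsf Xv_j=\mathsf Av_j+\sum_{i\le j}\beta'_{ji}y_i.$$
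The families $(\sqrt\phi\,\mathsf By_j)$ and $(\mathsf Av_j)$ are Gaussian, are independent of the side variables, and have the required covariances. So the effective program realizes the state evolution.

The perturbation moves every output by $O(\gamma)$, both in the effective program and, with probability tending to one, in the finite program. Letting $\gamma\to0$ proves part 1 for program outputs.

**Step 3: closure.** Finitely many programs can be concatenated. Parts 1 and 2 follow by approximation, using (18) and the boundedness of $\mathsf X$.

For part 3, choose $\psi'\in C_c^1$ with $\|(\psi-\psi')(v^{1:r})\|\le\gamma$. The function $(\psi-\psi')^2$ has quadratic growth and is almost surely continuous at $v^{1:r}$. Part 1 therefore gives $|(\psi-\psi')(V^{1:r})|\le2\gamma$ with probability tending to one. Now approximate the arguments of the Lipschitz function $\psi'$ by program outputs. ∎

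Since $\mathsf B^*\vartheta_\star=0$, the variable $w=\mathsf A\vartheta_\star$ has the Gaussian law in Assumption 2.1 and is independent of $\varepsilon$. Part 3 thus applies to $f$, to $g$, and to multiplication by $D_1f$, by $Dg$ or by a window indicator.

## B. Well-Posedness of the Effective System

**Lemma B.1** (Closed pairs of $\sigma$-fields)**.** *Let $\mathcal F^\circ\subset\sigma(\varepsilon,\mathsf P)$ and $\mathcal G^\circ\subset\sigma(\mathbf w_0,\omega)$. There is a smallest complete pair with*
$$\mathcal F=\mathcal F^\circ\vee\sigma(\mathsf AL^2(\mathcal G)),\qquad\mathcal G=\mathcal G^\circ\vee\sigma(\mathsf BL^2(\mathcal F)).$$
*The family $\{\mathsf Av:v\perp L^2(\mathcal G)\}$ is independent of $\mathcal F$, and symmetrically for $\mathsf B$. Moreover, $\mathsf XL^2(\mathcal G)\subset L^2(\mathcal F)$ and $\mathsf X^*L^2(\mathcal F)\subset L^2(\mathcal G)$.*

*Proof.* Iterate the two assignments from $(\mathcal F^\circ,\mathcal G^\circ)$ and take joins. The union of the intermediate $L^2$ spaces is dense in the $L^2$ space of the join, so the result is the smallest fixed point. Independence follows from orthogonality within a Gaussian family.

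If $y\in L^2(\mathcal F)$ and $v\perp L^2(\mathcal G)$, then $\langle\mathsf A^*y,v\rangle=\mathbb E[y\,\mathsf Av]=0$. Hence $\mathsf A^*y\in L^2(\mathcal G)$. The same argument applies to $\mathsf B^*$, and (5) gives the inclusions. ∎

In particular, $\mathsf X$ and $\mathsf X^*$ preserve adaptedness. Increments of $\mathsf P$ after time $t$ are independent of $\mathcal F_t$, because $\mathcal F_t\subset\sigma(\varepsilon,(\mathsf a_i),(\mathsf P_r)_{r\le t})$.

**Lemma B.2** (Sampling inequality)**.** *Let $(Y_i)$ be adapted arrays. Let $\pi_i$ be row multipliers revealed at time $i+1$ and independent of the $\sigma$-field at time $i$. Suppose their entries have means in $[0,\gamma_1]$ and second moments at most $\gamma_2$. Then*

$$\mathbb E\max_{j\le J}\Big|\sum_{i<j}\pi_iY_i\Big|^2\le(2J\gamma_1^2+8\gamma_2)\sum_{i<J}\mathbb E|Y_i|^2.\tag{19}$$

*Proof.* Split $\pi_i$ into its mean and its centered part. Apply Cauchy–Schwarz to the first sum and Doob's inequality to the second. Correlations between rows do not enter, since the squared norm is a sum over rows. ∎

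With a single row, (19) also applies on the sample space. The prefactor is $Cp$ for the multipliers $\Pi_m$, and $C\delta$ for window indicators. It is $C\delta^2$ for a window count minus its indicator, because $(j-1)_+\le(j-1)_+^2\le j(j-1)$ for integers $j\ge0$.

Define the effective block cocycle and its orbit by
$$\mathsf J_l=I-\zeta(\phi\mathsf X^*\mathsf D_l\mathsf X+\mathsf C_l),\qquad\hat{\mathsf\Phi}_l=\mathsf J_{l-1}\cdots\mathsf J_0,\qquad\hat u_l=\hat{\mathsf\Phi}_lu_0.$$

**Proposition B.3.** *Part 1 of Theorem 3.1 holds, also for $u_0=\omega$. As $\delta\to0$,*
$$\max_l\big(\|\hat\vartheta_l-\vartheta_{l\delta}\|+\|\hat u_l-u_{l\delta}\|\big)\to0.$$
*For $\zeta=1$, we have $\|u_t\|\ge\exp(-c_0\int_0^t\bar\eta)\|u_0\|$, and (9) holds.*

*Proof.* **Step 1: existence and uniqueness.** For adapted step processes, the Itô isometry for $\mathsf P_t-\bar\kappa t$ gives

$$\Big\|\int_0^ty_r\,d\mathsf P_r\Big\|^2\le C\int_0^t\|y_r\|^2dr.\tag{20}$$

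The integral and this bound extend to adapted $L^2$-continuous integrands. By Lemma B.1, the right side of (6) maps adapted continuous paths to adapted continuous paths. The squared distance between two images at time $t$ is at most $C\int_0^t\|\vartheta_r-\vartheta'_r\|^2dr$. Picard iteration gives a unique solution.

The coefficients $D_r,\Gamma_r$ are then bounded, adapted and continuous in probability. Multiplication by them preserves $L^2$-continuity, so the same argument solves (7).

**Step 2: discretization.** In (6)–(7), freeze the integrands at the left grid points. By (20) and uniform continuity, this costs $o(1)$ in $L^2$, uniformly in time. Replacing the Poisson increments by $\chi_l$ costs $O(\sqrt\delta)$ by (19).

Subtract (10) and apply (19) again. The errors $\Delta_l=\|\hat\vartheta_l-\vartheta_{l\delta}\|^2$ satisfy $\Delta_l\le o(1)+C\delta\sum_{j<l}\Delta_j$, so they tend to zero uniformly.

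The tangent errors satisfy the same inequality, with the additional term
$$C\max_l\big(\|(D_{l\delta}-\hat D_l)z_{l\delta}\|^2+\|(\Gamma_{l\delta}-\hat\Gamma_l)u_{l\delta}\|^2\big).$$
Along any sequence with $\delta\to0$ and $l\delta\to t$, the coefficient differences are bounded and tend to zero in probability. Meanwhile $z_{l\delta}$ and $u_{l\delta}$ converge in $L^2$. The additional term therefore tends to zero.

**Step 3: nondegeneracy.** Let $\zeta=1$. The variable $\chi_l$ is independent of $(\hat D_l,\mathsf X\hat u_l)$, and $\mathbb E\chi_l\le\bar\kappa\delta$. Since $\phi\|\mathsf X\|^2\le(1+\sqrt\phi)^2$,
$$\|\hat u_l\|\,\|\hat u_{l+1}\|\ge\langle\hat u_l,\mathsf J_l\hat u_l\rangle\ge\big(1-c_0\bar\eta(l\delta)\delta\big)\|\hat u_l\|^2.$$
Iterate and let $\delta\to0$. Applying the resulting bound to linear combinations of the $u_0^b$ gives (9). ∎

## C. Proof of the Tangent DMFT

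Let $V_m$ denote either the iterate or a tangent replica started from $U_0^b$ or $\Omega$. In both cases,
$$V_{m+1}=V_m-a_m[X^\top\Pi_mY_m+pO_m].$$
For the iterate, $(Y_m,O_m)$ are the values of $(f,g)$. For a replica, they are $(\zeta D_m^{(d)}XV_m,\zeta\Gamma_m^{(d)}V_m)$. Define the block scheme by $\hat V_0=V_0$ and

$$\hat V_{l+1}=\hat V_l-a(l\delta)\big[X^\top\boldsymbol\chi_l\hat Y_l+\bar\kappa\delta\,\hat O_l\big],\tag{21}$$

where $\hat Y_l,\hat O_l$ are the same expressions evaluated at the block iterate $\hat\Theta_l$ and block replica $\hat U_l$.

By Lemma A.2, each array in (21) is related by $\rightsquigarrow$ to its effective counterpart. On $\mathcal E$ its norm is bounded by a constant depending on $\delta$, so its squared norm also converges in $\mathbb E'$-mean. By Proposition B.3, these limits are bounded uniformly for small $\delta$.

Call $(m,l)$ *matched* if $m_{l\delta}\le m\le m_{(l+1)\delta}$. The pair $(m_t,\lfloor t/\delta\rfloor)$ is matched. So is $(r,l(r))$, where $l(r)$ is the window containing step $r$.

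**Proposition C.1** (Block approximation)**.** *With the maximum taken over matched pairs,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \mathbb E'\max_{(m,l)}|V_m-\hat V_l|^2=0.$$

*Proof.* Call a quantity *negligible* if it vanishes in this iterated limit.

**Step 1: consistency.** Put
$$R_{m,l}=\hat V_l-V_0+\sum_{r<m}a_r\big[X^\top\Pi_r\hat Y_{l(r)}+p\,\hat O_{l(r)}\big].$$
We show that $\mathbb E'\max|R_{m,l}|^2$ is negligible. There are four contributions.

- The error from replacing $a_r$ by $a(l(r)\delta)$ is negligible, by (19) and the uniform continuity of $a$.
- Completed windows contribute $X^\top\sum_{j<l}a(j\delta)(\mathbf c_j-\boldsymbol\chi_j)\hat Y_j$. By (19), the expected maximal square is $O(\delta)$.
- The last, possibly incomplete, window contributes at most $C|\boldsymbol\chi_l\hat Y_l|+C|(\mathbf c_l-\boldsymbol\chi_l)\hat Y_l|$. The expected squares of the second term sum over $l$ to $O(\delta)$. For the first term, Lemma A.2 and bounded convergence give
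$$\mathbb E'\max_l|\boldsymbol\chi_l\hat Y_l|^2\to\max_l\|\chi_l\hat y_l\|^2\le C\delta,$$
where $\hat y_l$ is the effective counterpart of $\hat Y_l$ and is independent of $\chi_l$.
- The length of a window times $p$ tends to $\bar\kappa\delta$. The regularizer terms therefore contribute $o(1)+C\delta^2\sum_l\mathbb E'|\hat O_l|^2=o(1)+O(\delta)$.

**Step 2: stability.** Let $\Delta_m$ be the $\mathbb E'$-expectation of the maximal squared error over matched pairs with first index at most $m$. Subtract the two recursions and use (19) and the Lipschitz bounds. This gives
$$\Delta_m\le C\,\mathbb E'\max|R|^2+C\max_r\mu_r+Cp\sum_{r<m}\Delta_r.$$
For the iterate, $\mu_r=0$. For a replica, with $l=l(r)$,
$$\mu_r=\mathbb E'\big|(D_r^{(d)}-\hat D_l^{(d)})X\hat U_l\big|^2+\mathbb E'\big|(\Gamma_r^{(d)}-\hat\Gamma_l^{(d)})\hat U_l\big|^2,$$
where the hatted coefficients are evaluated at $\hat\Theta_l$. Grönwall's inequality proves the proposition for the iterate. For a replica it remains to show that $\max_r\mu_r$ is negligible.

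**Step 3: Hessian mismatch.** Suppose the first term of $\mu_r$ is not negligible. It then stays above a positive constant along some $\delta_j\to0$ and steps $r_j$, with $n_j$ as large as we please for each $j$.

Condition on $\mathcal E$ and pick a row uniformly at random. Choose $n_j$ so large that two things hold. The mean squared iterate error tends to zero. For every $l$, the law of the chosen row of $(X\hat\Theta_l,X\Theta_\star,\boldsymbol\varepsilon,X\hat U_l)$ is within $1/j$ of its effective law in $W_2$.

Pass to a subsequence with $l(r_j)\delta_j\to t$. By Proposition B.3, the chosen row at $l=l(r_j)$ converges in $W_2$ to $(\xi_t,w,\varepsilon,z_t)$. The same row of $X\Theta_{r_j}-X\hat\Theta_l$ tends to zero in probability. By the continuous mapping theorem, so does the corresponding block of $D_{r_j}^{(d)}-\hat D_l^{(d)}$.

That block is bounded, and the squared row of $X\hat U_l$ is uniformly integrable. The first term therefore tends to zero, a contradiction. The second term is handled in the same way, using a row of $(\hat\Theta_l,\hat U_l)$. ∎

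*Proof of Theorem 3.1.* Proposition B.3 gives part 1 and (9). For fixed $\delta$, the row laws of (21) converge by Lemma A.2, and its finitely many overlaps converge in $\mathbb E'$-mean. Propositions B.3 and C.1 and Cauchy–Schwarz then give part 2, with $\mathbb E'$ in place of $\mathbb E$ in (8).

It remains to treat $\mathcal E^c$. Put $K_X=1+\|X\|$. Given the past, the increment of $V_m$ has mean of norm at most $CpK_X^2(1+|V_m|)$, and second moment at most $CpK_X^4(1+|V_m|^2)$. Using $\log(1+x)\le\sqrt x$ and $M\sqrt p\le C\sqrt n$, we get
$$\mathbb E\Big[\max_{m\le M}|V_m|^2\,\Big|\,X\Big]\le C(M+1)(1+CpK_X^4)^M\le Cn\,e^{C\sqrt nK_X^2}.$$
By (18), the expectation of the right side over $\mathcal E^c$ tends to zero. This proves (8).

The last claim of part 3 follows from (8) and (9), since $\log\det$ is uniformly continuous on compact sets of positive definite matrices. ∎

## D. Proof of the Spectral Law

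We prove Theorem 3.2. Steps 1 and 2 hold for every $\zeta$, and we denote the resulting limit by $\nu_t^\zeta$.

**Step 1: fixed mesh.** Let $\hat\Phi_l$ be the linear map $\hat U_0\mapsto\hat U_l$ in (21), and let $\hat\nu_l^{(d)}$ be its singular-value law. Put $A=\hat\Phi_l^*\hat\Phi_l$. On $\mathcal E$ we have $\|A\|\le C_\delta$.

The probe is independent of $A$. Given $A$, the variable $N^{-1}\langle\Omega,A^j\Omega\rangle$ has mean $N^{-1}\operatorname{Tr}A^j$ and variance at most $2\|A\|^{2j}/N$. The array $A^j\Omega$ is obtained by finitely many operations covered by Lemma A.2. Therefore
$$N^{-1}\operatorname{Tr}A^j\xrightarrow{\ \mathbb P\ }k^{-1}\big\langle\omega,(\hat{\mathsf\Phi}_l^*\hat{\mathsf\Phi}_l)^j\omega\big\rangle=\int s^{2j}\,\nu_l^\delta(ds).$$
Here $\nu_l^\delta$ is defined as the spectral measure of the bounded operator $(\hat{\mathsf\Phi}_l^*\hat{\mathsf\Phi}_l)^{1/2}$ at the unit vector $\omega/\sqrt k$. Even moments determine a compactly supported law on $[0,\infty)$. Hence $\mathbb E'W_2(\hat\nu_l^{(d)},\nu_l^\delta)^2\to0$.

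**Step 2: removing the mesh.** Mirsky's inequality says that the Euclidean distance between two ordered lists of singular values is at most the Hilbert–Schmidt distance between the matrices. Averaging over the probe alone, we obtain
$$\max_{(m,l)}W_2\big(\nu(\Phi_m),\hat\nu_l^{(d)}\big)^2\le\max_{(m,l)}\frac{\|\Phi_m-\hat\Phi_l\|_{\rm HS}^2}N\le\frac1k\,\mathbb E_\Omega\max_{(m,l)}\big|(\Phi_m-\hat\Phi_l)\Omega\big|^2,$$
where $\nu(\cdot)$ denotes the singular-value law and the pairs are matched.

Proposition C.1 applies to the right side. Together with Step 1, it yields numbers $\gamma(\delta)\to0$ such that
$$\limsup_n\ \mathbb E'\sup_{t\le T}W_2\big(\nu_t^{(d)},\nu^\delta_{\lfloor t/\delta\rfloor}\big)^2\le\gamma(\delta)^2.$$
The triangle inequality gives $\sup_tW_2(\nu^\delta_{\lfloor t/\delta\rfloor},\nu^{\delta'}_{\lfloor t/\delta'\rfloor})\le\gamma(\delta)+\gamma(\delta')$. Since Wasserstein space is complete, these laws have a uniform limit $\nu_t^\zeta$, and

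$$\mathbb E'\sup_{t\le T}W_2\big(\nu(\Phi_{m_t}(\zeta)),\nu_t^\zeta\big)^2\to0.\tag{22}$$

This proves (12). The second-moment statement follows from Proposition B.3, because $\int s^2d\nu_l^\delta=k^{-1}\|\hat{\mathsf\Phi}_l\omega\|^2$.

**Step 3: the Dyson equation.** Let $\zeta=1$. Apply Lemma B.1 with $\mathcal F^\circ=\sigma(\varepsilon,\mathsf P)$ and $\mathcal G^\circ=\sigma(\vartheta_0,\vartheta_\star)$. Then $\mathbf D$ is $\mathcal F$-measurable and $\mathbf C$ is $\mathcal G$-measurable.

If $v\perp L^2(\mathcal G)$ and $\psi$ is bounded and $\mathcal F$-measurable, then

$$\psi\,\mathsf Av\perp L^2(\mathcal F),\qquad\mathsf A^*(\psi\,\mathsf Av)=\mathbb E[\psi]\,v.\tag{23}$$

The first claim follows from independence. For the second, compute $\mathbb E[\psi\,\mathsf Av\,\mathsf Av']$. It vanishes for $v'\in L^2(\mathcal G)$ and equals $\mathbb E[\psi]\langle v,v'\rangle$ for $v'\perp L^2(\mathcal G)$. The symmetric statements hold for $\mathsf B$. Also, $\omega$ is centered and independent of $\mathcal G\vee\sigma((\mathsf b_i))$. Thus $\psi\omega\perp L^2(\mathcal G)$ and $\mathsf B^*(\psi\omega)=0$ for bounded $\mathcal G$-measurable $\psi$.

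Set $v_0=\omega$ and $v_{i+1}=\mathsf J_{l_i}v_i$. Stack these variables into $\mathbf v$, and put $\mathbf y=\mathbf D\mathsf X\mathbf v$ and $\boldsymbol\omega=(\omega,0,\dots,0)$. By (5),
$$\mathbf y=\mathbf D(\mathsf A\mathbf v+\phi^{-1/2}\mathsf B^*\mathbf v),\qquad\mathbf v=\boldsymbol\omega+\mathbf S\big((I-\mathbf C)\mathbf v-\phi\mathsf A^*\mathbf y-\sqrt\phi\,\mathsf B\mathbf y\big).$$

We claim that $\mathbf v\perp L^2(\mathcal G)$ and $\mathsf B^*\mathbf v=-\sqrt\phi\,\mathbf R\mathbf S\mathbf y$. This holds in block $0$. Suppose it holds through block $i$. The first equation then gives
$$\mathbf y=(I+\mathbf D\mathbf R\mathbf S)^{-1}\mathbf D\,\mathsf A\mathbf v$$
through block $i$. By (23), $\mathbf y\perp L^2(\mathcal F)$ and $\mathsf A^*\mathbf y=\boldsymbol\Sigma\mathbf v$ in those blocks. The second equation now gives
$$\mathbf v=\big(I-\mathbf S(I-\mathbf C-\phi\boldsymbol\Sigma)\big)^{-1}\big(\boldsymbol\omega-\sqrt\phi\,\mathbf S\,\mathsf B\mathbf y\big)$$
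through block $i+1$. The $\mathsf B$-version of (23) and the facts about $\omega$ prove the claim through block $i+1$.

Pairing the last block with $\omega$ gives $\langle\omega,v_{2lj}\rangle=\operatorname{Tr}\mathbf R_{2lj,0}$. Each $\mathsf J_l$ is self-adjoint, so $v_{2lj}=(\hat{\mathsf\Phi}_l^*\hat{\mathsf\Phi}_l)^j\omega$. This identifies the moments. ∎

## E. Proof of the Volume-Growth Law

For a positive semidefinite $N\times N$ matrix $A$ with eigenvalues $\lambda_i$, let $e_q(A)$ be the $q$-th elementary symmetric polynomial of the $\lambda_i$. Put
$$\sigma_q(A)=\frac1q\log\frac{e_q(A)}{\binom Nq}.$$
By Maclaurin's inequalities, $\sigma_q(A)$ is nonincreasing in $q$.

**Lemma E.1** (Gaussian Gram determinants)**.** *Let $U\in\mathbb R^{N\times q}$ be standard Gaussian, and let $\operatorname{rank}A\ge q$. Put $Z=\det(U^\top AU)/(q!\,e_q(A))$. For an absolute constant $C$ and every $\gamma>0$,*
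$$\mathbb P(|\log Z|>\gamma q)\le Cq^Ce^{-\gamma q/4}.$$

*Proof.* By rotation invariance, take $A$ diagonal. The Cauchy–Binet formula writes $Z$ as a convex combination of the variables $\det(U_J)^2/q!$, where $J$ ranges over $q$-subsets of rows. Each is distributed as a product of independent variables $\chi_j^2/j$ over $j\le q$, where $\chi_j^2$ here denotes a chi-square variable. Hence $\mathbb EZ=1$. By convexity of $x\mapsto x^{-1/4}$,
$$\mathbb EZ^{-1/4}\le\prod_{j\le q}\frac{(j/2)^{1/4}\,\Gamma(j/2-1/4)}{\Gamma(j/2)}\le\prod_{j\le q}\Big(1+\frac Cj\Big)\le Cq^C.$$
Apply Markov's inequality to $Z$ and to $Z^{-1/4}$. ∎

*Proof of Theorem 3.3.* Let $A=\Phi_{m_t}^\top\Phi_{m_t}$. By passing to subsequences and conditioning, we may take $A$ deterministic with $\nu_t^{(d)}\to\nu_t$ in $W_2$. For part 3 we use Theorem 4.1, whose proof in Appendix F does not rely on this appendix. It lets us assume in addition that $\int s^{-2}d\nu_t<\infty$ and $\sigma_N(A)\to2t\mathcal V_t(1)$.

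**Step 1: reduction to symmetric means.** Apply Lemma E.1 to $A$ and to $I$. Outside an event of probability at most $\sum_{q\ge q_0}Cq^Ce^{-\gamma q/4}$,
$$\big|2t\,q^{-1}\Lambda^{(d)}_{q,t}-\sigma_q(A)\big|\le2\gamma\qquad\text{for all }q_0\le q\le\operatorname{rank}A.$$
This probability tends to zero as $q_0\to\infty$. For $q>\operatorname{rank}A$, both quantities equal $-\infty$.

Convergence in $W_2$ implies $\|A\|=o(N)$, so $\operatorname{Tr}A^2=o(N^2)$. By Chebyshev's inequality, $N^{-1}U^\top AU\to(\int s^2d\nu_t)I_q$ in probability for each fixed $q$. Thus $q^{-1}\Lambda^{(d)}_{q,t}\to\mathcal V_t(0)$ for $q<q_0$. It remains to study $\sigma_q(A)$.

**Step 2: interior ratios.** Define
$$F(z)=\int\log(1+zs^2)\,d\nu_t,\qquad\psi(z)=zF'(z)=\int\frac{zs^2}{1+zs^2}\,d\nu_t.$$
Their empirical versions $F_N,\psi_N$ converge locally uniformly on $(0,\infty)$. The function $\psi$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,\rho_t)$. For $\rho\in(0,\rho_t)$, the infimum in (13) is attained at $z_\rho=\psi^{-1}(\rho)$. In particular, $\mathcal V_t$ is continuous there.

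Let $q/N\to\rho\in(0,\rho_t)$. For large $N$, the equation $\psi_N(z_N)=q/N$ has a solution, and $z_N\to z_\rho$. The number $e_q(A)z_N^qe^{-NF_N(z_N)}$ is the probability that independent Bernoulli variables with means $z_N\lambda_i/(1+z_N\lambda_i)$ sum to $q$.

When such a sum has an integer mean, that integer is a mode (Darroch, 1964). The probability therefore lies in $[1/(N+1),1]$. Since $N^{-1}\log\binom Nq\to\mathrm{Ent}(\rho)$, it follows that $\sigma_q(A)\to2t\mathcal V_t(\rho)$. Monotonicity of $\mathcal V_t$ follows from that of $\sigma_q$.

**Step 3: endpoints.** As $\rho\downarrow0$, we have $z_\rho\to0$, and both $\rho/z_\rho$ and $F(z_\rho)/z_\rho$ tend to $\int s^2d\nu_t$. Hence
$$2t\mathcal V_t(\rho)=\frac{F(z_\rho)}\rho+\log\frac\rho{z_\rho}+\frac{1-\rho}\rho\log(1-\rho)\longrightarrow2t\mathcal V_t(0)=\lim_N\sigma_1(A).$$
If $q/N\to0$, squeeze $\sigma_q$ between $\sigma_1$ and $\sigma_{\lceil\rho N\rceil}$, and let $\rho\downarrow0$. Convergence thus holds along every sequence with $q/N\to\rho\in[0,\bar\rho]$. This is equivalent to uniform convergence, and part 1 follows.

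For part 3, note that $\rho_t=1$ and $1-\rho\le z_\rho^{-1}\int s^{-2}d\nu_t$. As $\rho\uparrow1$, we have $z_\rho\to\infty$, and
$$F(z_\rho)-\rho\log z_\rho=\int\log(z_\rho^{-1}+s^2)\,d\nu_t+(1-\rho)\log z_\rho\longrightarrow2t\mathcal V_t(1).$$
So $\mathcal V_t$ is continuous at $1$. The same squeeze, between $\sigma_{\lfloor\rho N\rfloor}$ and $\sigma_N$, covers $q/N\to1$.

For part 2, use $e_q(A)\le z^{-q}e^{NF_N(z)}$. Since $F(z)/\log z\to\rho_t<\bar\rho$ as $z\to\infty$, we get $\sigma_{\lceil\bar\rho N\rceil}(A)\to-\infty$. Monotonicity and Step 1 finish the proof. ∎

## F. Proof of the Sum Rule

Define
$$\mathcal L(\zeta)=\frac1k\int_0^t\Big[\phi\bar\kappa\,\mathbb E\log\big|\det(I_k-\zeta a(r)D_r)\big|-(\operatorname{Re}\zeta)\,\bar\eta(r)\,\mathbb E\operatorname{Tr}\Gamma_r\Big]dr.$$
For a fixed array $Y$, we have $\mathbb E\,\Pi_m=pI$ and $\mathbb E|\Pi_mY|^2=p|Y|^2$. On $\mathcal E$, formula (3) therefore gives

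$$\big\|\mathbb E[H_m\mid\text{past}]\big\|\le Cp,\qquad\mathbb E[H_m^2\mid\text{past}]\preceq CpI.\tag{24}$$

### F.1. Invertible Steps

**Lemma F.1.** *Suppose that $\zeta\notin\mathbb R$, or that $\zeta=1$ and the step sizes are non-resonant on $[0,t]$. Then $\int s^{-2}d\nu_t^\zeta<\infty$, and*
$$N^{-1}\log|\det\Phi_{m_t}(\zeta)|\xrightarrow{\ \mathbb P\ }\int\log s\,d\nu_t^\zeta=\mathcal L(\zeta).$$

*Proof.* **Step 1: one factor.** Let $Q_m=X_{B_m}X_{B_m}^\top$ be the Gram matrix of the batch. Call step $m$ *good* if $\|Q_m-I\|\le\gamma_n$, where $\gamma_n=C(\sqrt{\kappa_n/d}+d^{-1/4})\to0$. The batch is independent of $X$. The covariance bound of Vershynin (2018, Theorem 4.6.1), applied to the $d$ independent columns of $X_{B_m}$, shows that a step is good with probability at least $1-2e^{-\sqrt d}$. All steps $m<m_t$ are therefore good with probability tending to one.

Write $H_m=H_m^0+H_m^1$ for the two terms of (3). Then $\operatorname{rank}H_m^0\le k\kappa_n$ and $\|H_m^1\|\le Cp$. Up to zeros, the eigenvalues of $H_m^0$ are those of
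$$(Q_m^{1/2}\otimes I_k)\,\mathrm{diag}\big(a_mD^{(d)}_{m,i}\big)_{i\in B_m}\,(Q_m^{1/2}\otimes I_k).$$
At a good step, Weyl's inequality matches them within $C\gamma_n$ to the eigenvalues of the blocks $a_mD_{m,i}^{(d)}$.

For large $n$, we thus have $|1-\zeta x|\ge c$ on the spectra of $H_m$, of $H_m^0$ and of those blocks. When $\zeta=1$, this comes from non-resonance. When $\zeta\notin\mathbb R$, it comes from $|1-\zeta x|\ge|\operatorname{Im}\zeta|/|\zeta|$, valid for all real $x$.

**Step 2: small singular values.** For real $x$ with $|1-\zeta x|\ge c$,
$$|1-\zeta x|^{-2}\le1+2(\operatorname{Re}\zeta)x+Cx^2.$$
This follows from Taylor's formula near zero and from enlarging $C$ elsewhere. Taking $C\ge|\zeta|^2$ makes the right side nonnegative for every real $x$. Since $H_m$ is symmetric, (24) gives, on $\mathcal E$,
$$\mathbb E\big[\mathbf 1_{\{m\text{ good}\}}(I-\zeta H_m)^{-1}(I-\bar\zeta H_m)^{-1}\,\big|\,\text{past}\big]\preceq(1+Cp)I.$$
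Iterating over $m$ yields
$$\mathbb E'\big[\mathbf 1_{\{\text{all steps good}\}}\,N^{-1}\|\Phi_{m_t}(\zeta)^{-1}\|_{\rm HS}^2\big]\le C.$$
The empirical integral of $s^{-2}$ is therefore bounded in probability. With (22), this gives $\int s^{-2}d\nu_t^\zeta<\infty$. It also gives convergence of the integral of $\log s$, because $|\log s|\le\gamma s^{-2}$ for $s\le\gamma\le1$.

**Step 3: the determinant.** At a good step, factor
$$I-\zeta H_m=(I-\zeta H_m^0)\big(I-\zeta(I-\zeta H_m^0)^{-1}H_m^1\big).$$
The matrix $(I-\zeta H_m^0)^{-1}-I$ has bounded norm and rank at most $k\kappa_n$. So the log-modulus of the determinant of the second factor is
$$-(\operatorname{Re}\zeta)\operatorname{Tr}H_m^1+O(\kappa_np+Np^2).$$
Put $\psi_{m,i}=\log|\det(I_k-\zeta a_mD_{m,i}^{(d)})|$. These variables are uniformly bounded and determined by the past. By Step 1, uniformly over good steps,
$$\log|\det(I-\zeta H_m)|=\sum_{i\in B_m}\psi_{m,i}-(\operatorname{Re}\zeta)\,a_mp\sum_{j\le d}\operatorname{Tr}\Gamma^{(d)}_{m,j}+o(\kappa_n).$$

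Sum over $m<m_t$ and divide by $N$. The error vanishes because $M\kappa_n=O(N)$. Replacing $\sum_{i\in B_m}\psi_{m,i}$ by $p\sum_{i\le n}\psi_{m,i}$ leaves a martingale of variance at most $CM\kappa_n^2/N^2=O(p)$.

What remains is a time integral of bounded row averages. These converge at each time by part 2 of Theorem 3.1 and the almost-everywhere continuity of $D_1f$. Since $pn^{1-\alpha}\to\bar\kappa$ and $n/N\to\phi/k$, dominated convergence identifies the limit as $\mathcal L(\zeta)$. ∎

### F.2. Arbitrary Step Sizes

*Proof of Theorem 4.1.* Lemma F.1 gives the non-resonant assertions. It remains to prove (15) and (16) in general.

**Step 1: regularity in $\zeta$.** By (24), $\mathbb E'N^{-1}\|\Phi_{m_t}(\zeta)\|_{\rm HS}^2\le C$, locally uniformly in $\zeta$. Apply Cauchy's estimate to the Hilbert-space-valued polynomial $\zeta\mapsto\mathbf 1_{\mathcal E}\Phi_{m_t}(\zeta)$. On compact sets it gives

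$$\mathbb E'N^{-1}\|\Phi_{m_t}(\zeta)-\Phi_{m_t}(\zeta')\|_{\rm HS}^2\le C|\zeta-\zeta'|^2.\tag{25}$$

By Mirsky's inequality and (22), $W_2(\nu_t^\zeta,\nu_t^{\zeta'})\le C|\zeta-\zeta'|$.

**Step 2: subharmonicity.** For $\gamma>0$, consider
$$\zeta\longmapsto\mathbb E'\frac1{2N}\log\det\big(\gamma I+\Phi_{m_t}(\zeta)^*\Phi_{m_t}(\zeta)\big).$$
The determinant is a positive combination of squared moduli of minors, and the minors are polynomials in $\zeta$. The function is therefore subharmonic.

Since $s\mapsto\log(\gamma+s^2)$ is Lipschitz, (22) and (25) show that these functions converge locally uniformly to $\frac12\int\log(\gamma+s^2)\,d\nu_t^\zeta$. This limit is subharmonic. So is its decreasing limit $\int\log s\,d\nu_t^\zeta$ as $\gamma\downarrow0$, which is finite off the real axis by Lemma F.1.

The function $\mathcal L$ is also subharmonic. Its integrands are subharmonic and locally uniformly bounded above, so Fatou's lemma gives upper semicontinuity and Fubini's theorem gives the sub-mean inequality.

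By Lemma F.1, the two functions agree off the real axis. Subharmonic functions that agree almost everywhere agree everywhere (Ransford, 1995, Theorem 2.7.5). Taking $\zeta=1$ proves (15).

**Step 3: the atom at zero.** Let $\zeta=1+i\gamma$ with $\gamma\downarrow0$. Couple $S\sim\nu_t$ and $S'\sim\nu_t^\zeta$ so that $\mathbb E|S-S'|\le C\gamma$. Use $\log S'\le\log\gamma+S'/\gamma$ on $\{S=0\}$, and $\log S'\le S'$ elsewhere. This gives
$$\mathcal L(1+i\gamma)\le\nu_t(\{0\})\log\gamma+C.$$
For $x$ in a bounded real interval, the ratio $\log|1-(1+i\gamma)x|/\log\gamma$ is uniformly bounded and tends to $\mathbf 1\{x=1\}$. Divide the last inequality by $\log\gamma<0$ and apply dominated convergence to the eigenvalues of $a(r)D_r$. The result is (16). ∎

## G. Explicit Specializations

*Proof of Corollary 4.2.* In the logistic model, the labels are discontinuous only on the curve $e=(1+\exp(-\beta w))^{-1}$, where $\beta$ is the inverse temperature. This curve is a null set for uniform noise, so Assumption 2.1 holds. Moreover, $D_1f=1/(4\cosh^2(\xi/2))\in(0,1/4]$, so $a<4$ is non-resonant. Part 1 follows from Theorems 3.3 and 4.1.

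For least squares, $D_1f=1$, and Theorem 4.1 gives the first limit in (17). The SGF Jacobian solves
$$d\Phi=-\bar\eta(X^\top X+\lambda I)\Phi\,dt+\bar\eta\,\bar\kappa^{-1/2}\sum_ix_ix_i^\top\Phi\,d\mathsf W_i,\qquad\Phi_0=I,$$
with independent Brownian motions $\mathsf W_i$. Itô's formula gives
$$\log\det\Phi_t^{\rm SGF}=-\bar\eta t\Big(\sum_i\|x_i\|^2+\lambda d\Big)-\frac{\bar\eta^2t}{2\bar\kappa}\sum_i\|x_i\|^4+\frac{\bar\eta}{\sqrt{\bar\kappa}}\sum_i\|x_i\|^2\,\mathsf W_i(t).$$
We have $\max_i|\|x_i\|^2-1|\to0$ in probability, and the last term is $O_{\mathbb P}(\sqrt d)$. The second limit follows. ∎

*Proof of Proposition 4.3.* The iterate stays at zero, so $D_1f=1$ along the trajectory and
$$\mathbb E[U_m\mid X]=(I-\eta X^\top X/n)^mU_0.$$
The law of $X$ and the event $\mathcal E$ are rotation invariant. Hence
$$\mathbb E'\,d^{-1}\langle\Theta_\star,U_{m_t}\rangle=\mathbb E'\,d^{-1}\operatorname{Tr}(I-\eta X^\top X/n)^{\lfloor tn\rfloor}\longrightarrow\int e^{-\eta tx}\,\mathrm{MP}_\phi(dx).$$
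By (8), the left side tends to $M_t$. The law $\mathrm{MP}_\phi$ has mean $\phi$ and variance $\phi>0$, so Jensen's inequality is strict and $M_t>e^{-\eta\phi t}$. ∎
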